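\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\textbf{An Extreme Point Approach to the Persistent Monitoring Problem}\\[4pt]
\large A short proof of a corrected structure theorem in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cassandras, Lin and Ding asserted that optimally controlled agents monitoring an interval, with linearly decaying sensors, either move at full speed or rest. We show that this is false as stated and give a short proof of a corrected theorem. There is always an optimal trajectory that is not the midpoint of two others. On every such trajectory, at almost every time, each agent moves at full speed or rests, unless it and another moving agent sense a common point where both the uncertainty and its net inflow are zero. The proof uses one perturbation and no costates. The exception cannot occur for one agent, and an explicit example shows that it cannot be removed for two. Finitely many switching points and waiting times approximate the optimal cost, but may fail to attain it even for one agent.
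\end{abstract}

\section{Introduction}

In a \emph{persistent monitoring} task, a team of mobile sensors watches an environment that is too large to be covered from fixed positions. Uncertainty builds up at each point of interest and is drained when sensors are nearby. Cassandras, Lin and Ding \cite{CLD} formulated the minimization of the average uncertainty on an interval as an optimal control problem. Their main result \cite[Proposition 3.3]{CLD} says that on an optimal trajectory each agent has velocity $1$, $-1$ or $0$. From this they conclude that it suffices to optimize over finitely many switching points and waiting times. They also state that agents avoid the end points of the interval and, when forbidden to cross, never meet.

The argument in \cite{CLD} uses the minimum principle, jump conditions for the costates, and an analysis of singular arcs. It has a gap where it passes from the vanishing of a sum, equation (22) there, to the vanishing of each term. Zhou et al.\ \cite{ZYAC} use the same method and analyze singular arcs near isolated points. The simplest proofs we know are those of Pinto et al.\ \cite{PAHC}, for a different uncertainty model, and Hall et al.\ \cite{HAC}, for the present model on the real line with possibly moving points. Both keep an agent as close as possible to the one point it senses, and both obtain a finite parameterization. They require the points to be so far apart that no agent senses two at once. This excludes the closely spaced points allowed in \cite{CLD}.

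In this paper we treat the problem of \cite{CLD} with any number of agents and with arbitrary sensing ranges and sampling points. The original statement cannot be proved at full strength, because it is false: we exhibit a two-agent problem whose unique optimal control has a speed between $1/6$ and $6/25$ throughout. We prove instead that the velocities lie in $\{-1,0,1\}$ almost everywhere, with two qualifications, both shown to be necessary. First, the optimal trajectory must not be the midpoint of two others; such a trajectory always exists. Second, an agent is exempt while it and another moving agent sense a point that has zero uncertainty and zero net inflow.

The idea of the proof is that an agent with speed to spare can be perturbed in infinitely many independent ways, whereas finitely many linear conditions keep the cost unchanged. This device comes from Lindenstrauss's proof of Lyapunov's convexity theorem \cite{Lin}; see Artstein \cite{Art} for its use in bang-bang principles. What we add is the observation that, away from easily identified times, the monitoring dynamics are locally affine in the path of any one agent. No necessary conditions from control theory are used, and no regularity of the optimal control is assumed.

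Section 2 sets up the problem. Section 3 proves the corrected theorem, along with valid forms of the end point property and of the parametric reduction. Section 4 contains the counterexamples, and Section 5 concludes.

\section{Persistent Monitoring Problem Formulation}

There are $N$ agents in an interval $[a,b]\subseteq[0,L]$, with given initial positions. A \emph{trajectory} is a tuple $\mathbf{s}=(s_1,\ldots,s_N)$ of $1$-Lipschitz functions $s_n:[0,T]\to[a,b]$ starting from these positions. The controls $u_n=\dot s_n\in[-1,1]$ are defined almost everywhere (a.e.).

The sampling points are $0\le\alpha_1\le\cdots\le\alpha_M\le L$. Agent $n$ has range $r_n>0$, and it \emph{senses} point $i$ when $|s_n-\alpha_i|<r_n$. From position $x$, it misses an event at $\alpha_i$ with probability
\[
q_{n,i}(x)=\min\{1,\,|x-\alpha_i|/r_n\}.
\]
Given constants $B>A_i>0$, the net inflow of uncertainty at point $i$ is
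\begin{equation}\label{eq:f}
f_i(t)=A_i-B+B\prod_{n=1}^N q_{n,i}(s_n(t)).
\end{equation}
The uncertainty $R_i\ge0$ is absolutely continuous, has a given initial value, and satisfies a.e.
\begin{equation}\label{eq:R}
\dot R_i(t)=\begin{cases}0&\text{if }R_i(t)=0\text{ and }f_i(t)\le0,\\ f_i(t)&\text{otherwise.}\end{cases}
\end{equation}
Problem \textbf{P1} of \cite{CLD} is to minimize, over all trajectories,
\[
J(\mathbf{s})=\frac1T\int_0^T\sum_{i=1}^M R_i(t)\,dt.
\]
As in \cite{CLD}, the ordering constraint $s_n\le s_{n+1}$ is not part of \textbf{P1}.

The solution of \eqref{eq:R} is given by the usual reflection formula \cite{Sko}:
\begin{equation}\label{eq:refl}
R_i(t)=\max\Big\{R_i(0)+\int_0^t f_i,\ \max_{0\le\tau\le t}\int_\tau^t f_i\Big\}.
\end{equation}
Indeed, $\dot R_i\ge f_i$ and $R_i\ge0$ give one inequality. For equality, integrate from the last zero of $R_i$ in $[0,t]$, or from $0$ if there is none. By \eqref{eq:refl}, lowering $f_i$ cannot raise $R_i$, and
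\begin{equation}\label{eq:lip}
|J(\mathbf{s})-J(\tilde{\mathbf{s}})|\le\frac{MBT}{2}\sum_{n=1}^N\frac{\|s_n-\tilde s_n\|_\infty}{r_n}.
\end{equation}
The Arzel\`a--Ascoli theorem now shows that the optimal trajectories form a nonempty compact set in the uniform norm.

We use three further terms.
\begin{itemize}
\item An optimal trajectory is \emph{extreme} if it is not the midpoint of two distinct optimal trajectories. In particular, a unique optimum is extreme.
\item Point $i$ is \emph{balanced} at time $t$ if $R_i(t)=f_i(t)=0$.
\item Agent $n$ is \emph{coupled} at time $t$ if it senses a balanced point that is also sensed by an agent $d\ne n$ with $u_d(t)\ne0$.
\end{itemize}
We also use the following elementary fact:
\begin{equation}\label{eq:level}
\text{a Lipschitz function has derivative zero a.e.\ on each of its level sets.}
\end{equation}
It holds because a level set has only countably many isolated points, and at its other points the derivative is zero whenever it exists.

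\section{Optimal Control Solution}

\subsection{Structure of optimal trajectories}

We begin with the end points. The next result corresponds to \cite[Proposition 3.1]{CLD} and \cite[Proposition 1]{ZYAC}, and follows from a monotone comparison of the kind used in \cite{PAHC,HAC}. The main theorem does not depend on it.

\begin{proposition}\label{prop:end}
Let $a=0$, $b=L$ and $0<\alpha_1\le\alpha_M<L$. Then some optimal trajectory satisfies $0<s_n(t)<L$ for all $n$ and all $t>0$. On any optimal trajectory, if $s_n(t)\in\{0,L\}$ with $t>0$, then each point sensed by agent $n$ at time $t$ has zero uncertainty or is occupied by another agent.
\end{proposition}

\textbf{Proof}. Take an optimal $\mathbf{s}$ and put
\[
\ell_n(t)=\min\{\alpha_1,s_n(0)+t\},\quad m_n(t)=\max\{\alpha_M,s_n(0)-t\},\quad
\tilde s_n=\max\{\ell_n,\min\{s_n,m_n\}\}.
\]
Then $\tilde{\mathbf{s}}$ is a trajectory, and $0<\ell_n\le\tilde s_n\le m_n<L$ for $t>0$. No distance from an agent to a sampling point has increased, so $\tilde R_i\le R_i$. Hence $\tilde{\mathbf{s}}$ is optimal and $\tilde R_i=R_i$ for all $i$. In particular, $\tilde f_i=f_i$ wherever $R_i>0$.

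Suppose agent $n$ is at an end point at time $t>0$ and senses a point with $R_i(t)>0$. Its factor in \eqref{eq:f} has strictly decreased, no factor has increased, and the product is unchanged. So another factor is zero. $\blacksquare$

\medskip
The key step is to find where an agent can travel at less than full speed. Let
\[
D_n=\{a,b\}\cup\{\alpha_i,\ \alpha_i-r_n,\ \alpha_i+r_n:\ i=1,\ldots,M\}.
\]
Every $q_{n,i}$ is affine on each component of $[a,b]\setminus D_n$.

\begin{proposition}\label{prop:key}
On an extreme optimal trajectory, $|u_n(t)|=1$ for almost every $t$ at which $s_n(t)\notin D_n$ and agent $n$ senses no balanced point.
\end{proposition}

\textbf{Proof}. Otherwise, for some $\epsilon>0$, the set $E$ of such times with $|u_n|\le1-\epsilon$ has positive measure. Let $t_0\in E\cap(0,T)$ be a density point of $E$. By \eqref{eq:refl}, $R_i(t_0)=0$ implies $f_i(t_0)\le0$, and the inequality is strict if point $i$ is not balanced. By continuity, there is an interval $I=[t_0,t_1]$, $t_1>t_0$, on which $s_n$ avoids $D_n$ and each point $i$ satisfies one of the following throughout:
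\[
(i)\ \ |s_n-\alpha_i|>r_n;\qquad (ii)\ \ R_i=0\text{ and }f_i<0;\qquad (iii)\ \ R_i>0.
\]
On $I$, adding a uniformly small function $h$ to $s_n$ changes $f_i$ by exactly $c_ih$, where
\[
c_i(t)=B\,q_{n,i}'(s_n(t))\prod_{d\ne n}q_{d,i}(s_d(t)).
\]
For $v\in L^\infty(E\cap I)$, extended by zero, and $t\in I$, set
\[
h(t)=\int_{t_0}^t v,\qquad \rho_i(t)=\int_{t_0}^t c_ih.
\]
Since $E\cap I$ has positive measure, $L^\infty(E\cap I)$ is infinite-dimensional. So some $v\ne0$ solves the $2M+1$ homogeneous linear equations
\begin{equation}\label{eq:mom}
h(t_1)=0,\qquad \rho_i(t_1)=0,\qquad \int_I\rho_i=0\qquad(i=1,\ldots,M).
\end{equation}
Scale $v$ down so that $|v|\le\epsilon$ and, on $I$, the paths $s_n\pm h$ avoid $D_n$, $f_i\pm c_ih<0$ in case $(ii)$, and $R_i\pm\rho_i>0$ in case $(iii)$.

Replacing $s_n$ by $s_n\pm h$ on $I$ gives two distinct trajectories with midpoint $\mathbf{s}$. On $I$, the uncertainty $R_i$ is unchanged in cases $(i)$ and $(ii)$, and becomes $R_i\pm\rho_i$ in case $(iii)$. By \eqref{eq:mom}, neither the cost over $I$ nor the state at $t_1$ changes. Both trajectories are therefore optimal, which contradicts extremality. $\blacksquare$

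\medskip
The corrected form of \cite[Proposition 3.3]{CLD} follows.

\begin{theorem}\label{thm:main}
Problem \textbf{P1} has an extreme optimal trajectory. On every extreme optimal trajectory, and for every $n$,
\[
u_n(t)\in\{-1,0,1\}\quad\text{for almost every $t$ at which agent $n$ is not coupled.}
\]
\end{theorem}

\textbf{Proof}. The strictly convex functional $\sum_n\int_0^Ts_n^2$ attains its maximum on the compact set of optimal trajectories, and any maximizer is extreme.

Now take any extreme optimal trajectory. The following holds for almost every $t$ with $0<|u_n(t)|<1$. By \eqref{eq:level}, $s_n(t)\notin D_n$. By Proposition \ref{prop:key}, agent $n$ senses a balanced point $i$. The product in \eqref{eq:f} then equals $1-A_i/B>0$ and, by \eqref{eq:level}, has derivative zero. Its $n$th factor has derivative $\pm u_n(t)/r_n\ne0$, so the factor of some agent $d\ne n$ also has nonzero derivative. Thus $u_d(t)\ne0$. That factor is also below its maximum value $1$, so agent $d$ senses point $i$. Hence agent $n$ is coupled. $\blacksquare$

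\begin{corollary}\label{cor}
$(i)$ If $N=1$, or if $R_i(0)\ge(B-A_i)T$ for all $i$, then every extreme optimal trajectory has $u_n\in\{-1,0,1\}$ a.e.\ for all $n$.

$(ii)$ If $N=1$, then on every extreme optimal trajectory $|u_1(t)|=1$ for almost every $t$ at which $s_1(t)$ is outside the finite set $D_1\cup\{\alpha_i\pm r_1(1-A_i/B):i=1,\ldots,M\}$.

$(iii)$ Under the hypotheses of Proposition \ref{prop:end}, some optimal trajectory both avoids $0$ and $L$ for $t>0$ and has the speed property of Theorem \ref{thm:main}.
\end{corollary}

\textbf{Proof}. $(i)$ A single agent is never coupled. In the second case $R_i>0$ on $[0,T)$, so no point is balanced there.

$(ii)$ When $N=1$, $f_i=0$ means $|s_1-\alpha_i|=r_1(1-A_i/B)$. Apply Proposition \ref{prop:key}.

$(iii)$ Maximize $\sum_n\int_0^T s_n^2$ over the nonempty compact set of optimal trajectories with $\ell_n\le s_n\le m_n$ for all $n$. Where $s_n=\ell_n$ or $s_n=m_n$, applying \eqref{eq:level} to the difference gives $u_n\in\{-1,0,1\}$ a.e. At the remaining times the two preceding proofs apply, since for short $I$ and small $h$ the paths $s_n\pm h$ stay between $\ell_n$ and $m_n$. $\blacksquare$

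\subsection{Parametric optimization}

In the parameterization of \cite{CLD}, agent $n$ travels at full speed to a point $\theta_{n,1}$, waits for a time $w_{n,1}\ge0$, travels to $\theta_{n,2}$, and so on, for finitely many legs. The legs alternate in direction and may have length zero. Call such a trajectory \emph{parametric}. If the controls in Corollary \ref{cor}$(i)$ are piecewise continuous, then they are piecewise constant and the trajectory is parametric. In general no parametric trajectory need be optimal (Examples 1 and 2 below), but the reduction is valid in the following approximate sense.

\begin{proposition}\label{prop:par}
Let $J^\star$ be the optimal cost of \textbf{P1}. For every integer $K\ge1$ there is a parametric trajectory with at most $2K$ switching points per agent and
\[
J\le J^\star+\frac{MBT^2}{2K}\sum_{n=1}^N\frac1{r_n}.
\]
\end{proposition}

\textbf{Proof}. Take an optimal $\mathbf{s}$ and cut $[0,T]$ into $K$ equal intervals. On each, let agent $n$ go at full speed to the value of $s_n$ at the end of the interval, and wait there. At most $K$ extra legs of length zero make the directions alternate. The old and new paths are $1$-Lipschitz and agree at the division times, so they differ by at most $T/K$. Apply \eqref{eq:lip}. $\blacksquare$

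\section{Counterexamples}

Throughout this section $a=0$ and $b=L$.

\medskip
\textbf{Example 1: the unique optimal control has intermediate speed.} Take $N=2$ and
\begin{gather*}
L=6,\quad (\alpha_1,\alpha_2,\alpha_3)=(1,3,5),\quad r_1=r_2=3,\quad B=9,\quad A_i=\tfrac{15}2,\\
T=\tfrac12,\quad \mathbf{s}(0)=(0,\tfrac72),\quad (R_1(0),R_2(0),R_3(0))=(1,0,1).
\end{gather*}
Every trajectory has $s_1(t)\le t$ and $y:=s_2-3\in[0,1]$. Since $f_i\ge-3/2$, both $R_1$ and $R_3$ stay positive. Replacing $s_1(t)$ by $t$ raises no $f_i$, and strictly lowers $f_1$ wherever $s_1(t)<t$. So every optimal trajectory has $s_1(t)=t$. With this choice,
\[
f_2=(3-t)y-\tfrac32,\qquad f_1+f_3=5-2t-(2+t)y.
\]
Put $\kappa(t)=(2+t)/(3-t)$ and $\mu(t)=(T-t)\kappa(t)\ge0$. Then $f_1+f_3+\kappa f_2$ does not depend on $y$. Hence, for a constant $C$,
\begin{equation}\label{eq:ex}
TJ-C=\int_0^T(R_2-\mu f_2)\,dt\ \ge\ \int_0^T(R_2-\mu\dot R_2)\,dt=\int_0^T(1+\dot\mu)R_2\,dt\ \ge\ 0.
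\end{equation}
Here we used $f_2\le\dot R_2$, then $R_2(0)=\mu(T)=0$, and finally $1+\dot\mu\ge1-\kappa>0$ on $[0,T)$. Equality holds throughout \eqref{eq:ex} exactly when $R_2\equiv0$ and $f_2\equiv0$, that is, when $y=3/(6-2t)$. This path is feasible, so the unique optimal trajectory is
\[
s_1(t)=t,\qquad s_2(t)=3+\frac{3}{6-2t},\qquad\text{with}\quad u_2(t)=\frac{6}{(6-2t)^2}\in\Big[\frac16,\frac6{25}\Big].
\]
Agent 2 is coupled throughout. As agent 1 approaches the middle point, agent 2 withdraws just fast enough to keep that point balanced. This disproves \cite[Proposition 3.3]{CLD}, even if that statement is read as a claim about some optimal trajectory. The agents never meet, and neither is at an end point after time $0$, so adding the ordering constraint or Assumption 1 of \cite{CLD} does not help.

\medskip
\textbf{Example 2: one agent must reverse infinitely often.} Take $N=1$ and
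\begin{gather*}
L=8,\quad(\alpha_1,\alpha_2,\alpha_3)=(1,2,7),\quad r_1=B=4,\quad(A_1,A_2,A_3)=(2,3,2),\\
T=1,\quad s_1(0)=3,\quad R_i(0)=0.
\end{gather*}
Write $x=s_1-3\in[-1,1]$ and $x^+=\max\{x,0\}$. Then $f_1=f_2=x$ and $f_3=2-x^+>0$. With $R=R_1=R_2$,
\begin{equation}\label{eq:zeno}
J-1=\int_0^1\big[2R-(1-t)x^+\big]\,dt.
\end{equation}
First, if $x=R=0$ at a time $t_0<1$, the integral over $[t_0,1]$ can be made negative. Let $x$ run at full speed through $0,\epsilon,-\epsilon,0$ and then rest. This returns $R$ to zero after time $4\epsilon$, and the integral is $-(1-t_0)\epsilon^2+O(\epsilon^3)$.

Now let $x$ be optimal. By this observation, the set $\{x>0\}$ is nonempty. Suppose it has a last component, with end points $t_1<t_2$. Let $\tau$ be the first zero of $R$ in $[t_2,1]$, or $\tau=1$ if there is none. Then $R>0$ on $(t_1,\tau)$ and $R=0$ on $(\tau,1]$. Multiplying $x$ by $1-\epsilon$ on $[t_1,t_2]$ is feasible, and changes $R(t)$ to $\big(R(t)-\epsilon\int_{t_1}^tx^+\big)^+$ for $t\ge t_1$. By dominated convergence, the right derivative of $J$ at $\epsilon=0$ is
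\[
\int_{t_1}^{t_2}\big[(1-t)-2(\tau-t)\big]x(t)\,dt=\int_{t_1}^{t_2}(1+t-2\tau)\,x(t)\,dt.
\]
It must be nonnegative, which forces $2\tau-t_2<1$. In particular $\tau<1$, so $R(\tau)=0$, $x(t_2)=0$ and $-(\tau-t_2)\le x(\tau)\le0$.

The integrand in \eqref{eq:zeno} vanishes on $[\tau,1]$. But starting at time $\tau$, the agent could return to $x=0$ by time $2\tau-t_2<1$, keeping $R=0$, and then make the remaining integral negative. This contradicts optimality. So $\{x>0\}$ has infinitely many components, and no optimal trajectory is parametric. Accumulation of switches in optimal control is known as Fuller's phenomenon \cite{Ful}.

\medskip
\textbf{Example 3: a single sampling point.} Let $M=1$, $L=4$, $T=2$, $A_1=1$, $B=2$, and let all ranges equal $2$.

$(i)$ Take $N=1$, $s_1(0)=\alpha_1=2$ and $R_1(0)=0$. Every trajectory that stays in $[1,3]$ has cost zero, whatever its speed. So the word ``extreme'' cannot be dropped from Theorem \ref{thm:main}.

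$(ii)$ Take $N=1$, $s_1(0)=1$, $\alpha_1=0$ and $R_1(0)=4$. Then $R_1$ stays positive, and $s_1=(1-t)^+$ is the only path that minimizes $f_1$ at every time. It is therefore the unique optimum. So Proposition \ref{prop:end} needs the sampling points to be interior.

$(iii)$ Take $N=2$, $\mathbf{s}(0)=(1,3)$, $\alpha_1=2$ and $R_1(0)=4$. Again $R_1$ stays positive. Sending both agents to $\alpha_1$ at full speed and leaving them there minimizes $f_1$ at every time. Any other motion on $[0,1]$ makes $f_1$ strictly larger on some interval. So the agents meet at $t=1$ on every optimal trajectory, with or without the constraint $s_1\le s_2$. This disproves the no-contact statement \cite[Proposition 3.4]{CLD}.

\section{Conclusion}

For the one-dimensional problem \textbf{P1}, a dimension count shows that on an extreme optimal trajectory each agent moves at full speed or rests at almost every time at which it is not coupled. The unrestricted statement in \cite{CLD} is false, and so is its exact reduction to finitely many parameters. The parametric family used there nevertheless contains trajectories whose cost is within $O(1/K)$ of the optimum, with at most $2K$ switching points per agent.

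\end{document}
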